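# Limits of Stepsize Rules for Steepest Descent on Quadratics with Nearly Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent is considered on positive-definite quadratics of arbitrary dimension and condition number at most κ. Every stepsize must lie within a relative tolerance ε of the minimizer along the line; this is Goldstein's rule. The stepsizes may otherwise be chosen with complete knowledge of the problem. It is shown that the worst-case number of steps needed to halve the error in function value is $\min\{\kappa,\sqrt{\kappa/\epsilon}\}$, up to a factor $\kappa^{o(1)}$, uniformly in ε. The lower bound loses only a power of log κ and holds for every choice of admissible stepsizes. The upper bound is an existence result.

**Key Words.** Steepest descent, Goldstein's rule, inexact line search, lower bounds, weighted polynomials.

## 1. Introduction

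Steepest descent for a function $f$ on $R^n$ is the iteration

$$x_{k+1}=x_k-\lambda_kg_k,\qquad g_k=f'(x_k).\tag{1}$$

Let $f$ be quadratic, with positive-definite Hessian $A$ and minimizer $x^*$. The exact stepsize is $1/a_k$, where $a_k=\langle g_k,Ag_k\rangle/|g_k|^2$. Goldstein's rule (Ref. 1) with parameter $\alpha=(1-\epsilon)/2$ accepts precisely the stepsizes for which

$$|\lambda_ka_k-1|\le\epsilon.\tag{2}$$

Cohen (Ref. 2, Theorem 3.4) gave a bound on the convergence rate under this rule which tends to the Kantorovich ratio $(\kappa-1)/(\kappa+1)$ as $\epsilon\to0$. There the tolerance is a source of loss. It also leaves room for choice, and we ask how much the best choice can gain.

**Definition 1.1.** An *ε-run* is a finite sequence of steps satisfying (1) and (2). For $0\le\epsilon<1$, the *halving time* $\mathcal N(\epsilon,\kappa)$ is the least $N$ with the following property. For every positive-definite quadratic of condition number at most κ, in any dimension, and every $x_0$, some ε-run of at most $N$ steps reduces $f-f(x^*)$ by at least one half.

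**Known Results.**

(i) For $\epsilon=0$, the Kantorovich ratio is attained, so $\mathcal N$ has order κ. Akaike (Ref. 3) described the zigzag responsible for this. Ref. 4 gives the tight bound for all smooth strongly convex functions. The guarantees for inexact searches in Refs. 2 and 5 also have order κ.

(ii) Without (2), Chebyshev stepsizes need $O(\sqrt\kappa)$ steps (Ref. 6; see also Refs. 7–8). For each $N$, there is a problem on which no $N$ stepsizes reduce $f-f(x^*)$ by a factor better than $T_N((\kappa+1)/(\kappa-1))^{-2}$, where $T_N$ is the Chebyshev polynomial (Ref. 9). Hence, $\mathcal N\ge c\sqrt\kappa$.

(iii) Relaxing the exact stepsize can break the zigzag and gives large gains in experiments (Refs. 10–12).

(iv) Recent lower bounds for acceleration by stepsizes (Refs. 13–14) concern predetermined schedules on general convex functions. They do not apply to stepsizes chosen for a given quadratic.

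These results leave $\mathcal N$ anywhere between $\sqrt\kappa$ and κ. We know of no published result that determines its dependence on ε.

**Major Results.** Let $S=\min\{\kappa,\sqrt{\kappa/\epsilon}\}$. Theorems 3.1 and 3.2 show that, for $\kappa\ge3$, $0\le\epsilon<1$, and every $\gamma>0$,

$$cS/(\log\kappa)^{22}\le\mathcal N(\epsilon,\kappa)\le C_\gamma\kappa^\gamma S.\tag{3}$$

Thus, the tolerance $\epsilon=\kappa^{-t}$, $0\le t\le1$, gives halving time $\kappa^{(1+t)/2+o(1)}$. No polynomially small tolerance preserves the Chebyshev exponent. Every tolerance polynomially larger than $1/\kappa$ improves on the Kantorovich exponent.

## 2. Assumptions on f and Notation

**Assumption (A1).** $f(x)=\frac12\langle x-x^*,A(x-x^*)\rangle$, where $A$ is symmetric with eigenvalues in $[m,M]$, $m>0$, and $M=\kappa m$.

Following Akaike, let $\nu_k$ be the measure that assigns to each eigenvalue the squared length of the corresponding component of $g_k$. Its mass is $|\nu_k|=|g_k|^2$, and its mean is $a_k$. We call $s_k=1/\lambda_k$ the *root* of step $k$. Condition (2) reads $|a_k-s_k|\le\epsilon s_k$, and

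$$\nu_k=p_k^2\nu_0,\qquad p_k(y)=\prod_{i<k}(1-y/s_i).$$

The quantity $E_k=2[f(x_k)-f(x^*)]=\int y^{-1}d\nu_k$ satisfies

$$E_{k+1}=E_k-\lambda_k(2-\lambda_ka_k)|\nu_k|,\qquad mE_k\le|\nu_k|\le ME_k.\tag{4}$$

We write $L=\log\kappa$ and use $c,C$ for positive constants independent of κ and ε. It suffices to prove (3) for large κ.

## 3. Rate of Convergence Results

**A Hard Example.** Suppose that $4L^{22}/\kappa\le\epsilon\le L^{-10}$. Put $N=\lfloor L^{-11}\sqrt{\kappa/\epsilon}\rfloor$, so that $1/\epsilon\le N\le\kappa$. Let $M=10$, $m=10/\kappa$, and

$$\nu_0=\delta_m+1_{[m,1/2]}\,dy+\phi_0^2\,1_{[m,10]}\,dy,\qquad\phi_0(y)=c_N(ye^{1-y})^N,\tag{5}$$

where $c_N$ gives the last term mass one. Gaussian quadrature for $y^{-1}\nu_0$ with $N+2$ nodes reproduces $E_k$, $|\nu_k|$, and $a_k$ for all $k\le N$ and all stepsizes. The example is therefore realized in $R^{N+2}$, and we may work with (5).

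Fix an ε-run of at most $N$ steps, stopped as soon as $E_k\le E_0/2$. By (4), $|\nu_k|\le C\kappa$ throughout. In Lemmas 3.1–3.3, all times precede the halving, so also $|\nu_k|\ge1/2$.

The function $\phi_k=p_k\phi_0$ is $e^{-Ny}$ times a polynomial of degree at most $2N$. Expand it in Laguerre functions. Their three-term recurrence and their uniform bound give

$$\int_0^\infty y\phi_k^2\le5\int_0^\infty\phi_k^2,\qquad\sup_{y\ge0}\phi_k^2\le CN^2\int_0^\infty\phi_k^2.$$

On $[0,m]$, we have $|p_k|\le1$, and $\phi_0$ is exponentially small. The first inequality thus gives $a_k\le5.1$, whence $s_k\le6$. It follows that $(\log|\phi_k|)'\le-N/2$ for $y\ge9$, so the integral beyond 10 is less than that over $[9,10]$. Consequently,

$$|a_k-s_k|\le6\epsilon,\qquad|\phi_k|\le\kappa^C\ \text{ on }[0,\infty).\tag{6}$$

The first lemma limits how sharply $\phi_k$ can vary near its largest zero.

**Lemma 3.1.** Let $s_0,\dots,s_{k-1}\le R'$, where $0.9\le R'\le11$. Let $N^{-2/3}\le H\le1/L$, $I=[R'-3H,R'+3H]$, and $w=1/(N\sqrt H)$.

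(i) If $\max_I|\phi_k|\ge\kappa^{-C}$, then $\phi_k$ has $O(L+NH^{3/2})$ zeros in $I$.

(ii) If $s\in I$ and $V\supset[s-w,s+w]$, then

$$\int_V(y-s)^2\phi_k^2\ge cw^2L^{-4}\int_V\phi_k^2-\kappa^{-20}.$$

The proof is in the Appendix. We next show that the run can never empty the top of the spectral range that it has reached.

Let $\max\{60\epsilon,N^{-2/3}\}\le\eta\le L^{-4}$. Call $Z$ a *cut* at time $k$ if

$$\int_{y>Z}(y-Z+\eta)\,d\nu_k\le\eta|\nu_k|/10.$$

For $z\ge Z+\eta$, put

$$G_k(Z,z)=\int_{y\le Z}\frac{d\nu_k(y)}{z-y}.$$

Suppose that $Z$ is a cut, and let $a^-$ be the mean of $\nu_k$ on $y\le Z$. Then $Z-s_k\ge0.9(Z-a^-)-\eta/5$. Hence, $s_k\le Z+\eta/5$ and $z-s_k\ge0.8(z-a^-)$. Integrating the identity

$$\frac{(y-s)^2}{z-y}=\frac{(z-s)^2}{z-y}-2(z-s)+(z-y),$$

we obtain

$$G_{k+1}(Z,z)\le(1-z/s_k)^2G_k(Z,z).\tag{7}$$

Also, $G_k(Z,z)\ge c|\nu_k|$ whenever $Z$ is a cut and $z\le11$.

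**Lemma 3.2.** Let $R$ be the least number that is a cut at all times $0,\dots,k$, and let $H=L^3\eta$. Then $0.9\le R\le10$, and

$$\vartheta:=\nu_k([R-H,\infty))/|\nu_k|\ge(N\eta)^{-2}L^{-19}.$$

**Proof.** The bounds on $R$ follow from (5). For $1\le j\le L^3/2$, put $Z_j=R-j\eta$ and $z_j=Z_j+\eta$. Let $t_j-1$ be the last time up to $k$ at which $Z_j$ is not a cut. If this time is $k$ for some $j$, then $\vartheta\ge c\eta\ge c(N\eta)^{-2}$. We may therefore assume that $t_1\le t_2\le\dots\le k$.

*Step 1.* Write $Z=Z_j$, $t=t_j$, and $z(y)=\max\{y,Z+\eta\}$. We claim that

$$\Psi:=\int_{y\ge Z-2\eta}\frac{d\nu_t(y)}{G_t(Z,z(y))}\ge\psi:=c(N\eta)^{-2}L^{-16}.\tag{8}$$

Let $\nu=\nu_{t-1}/|\nu_{t-1}|$ and $s=s_{t-1}$. By homogeneity, we may replace $\nu_t$ by $(y-s)^2\nu$. Put

$$d=|Z-s|,\qquad x=z(y)-Z,\qquad\chi=\int(y-Z)_+\,d\nu.$$

Since $Z$ is not a cut for ν, we have $\int_{y>Z}x\,d\nu\ge\max\{\chi,\eta/20\}$. Since $\int(Z-y)_+\,d\nu\le d+\eta+\chi$, we also have

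$$G_t(Z,z(y))\le2(d+\eta+\chi)+2d^2/x.\tag{9}$$

If $s\le Z-\eta$, then $y-s\ge(d+x)/2$ for $y>Z$. By (9),

$$\Psi\ge c\int_{y>Z}x\min\{1,\eta/\chi\}\,d\nu\ge c\eta.$$

If $s>Z-\eta$, then $d,\chi\le H$, because $R$ is a cut. The right side of (9) is then $O(H^2/\eta)$. On $[Z-2\eta,Z+4H]$, apply Lemma 3.1(ii) with $R'=R+\eta$, noting that $w\le\eta$. For $y>Z+4H$, use $(y-s)^2\ge Hx/2$. This gives

$$\int_{y\ge Z-2\eta}(y-s)^2d\nu\ge\frac{cw^2}{L^4H}\int_{y>Z}x\,d\nu\ge\frac{cw^2\eta}{L^4H}.$$

Thus, $\Psi\ge cw^2\eta^2/(L^4H^3)$, which is (8).

*Step 2.* Suppose that $\vartheta<\psi/L^2$. By (7), the contribution of $y\ge z_j$ to Ψ does not decrease when $t$ is increased to $k$. It is therefore at most $C\vartheta$. Hence, for every $j$, the interval $V_j=[Z_j-2\eta,z_j]$ satisfies

$$\nu_{t_j}(V_j)\ge\tfrac12\psi\,G_{t_j}(Z_j,z_j).$$

In particular, $\nu_{t_j}$ conditioned on $V_j$ has density at most $\kappa^C$. Let $\mathbb E$ denote expectation under this conditional measure.

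Let $J=\lceil C'L\rceil$, with $C'$ chosen below. Apply (7) with $(Z_j,z_j)$ during $[t_j,t_{j+3})$, with $(Z_{j+3},z_{j+3})$ during $[t_{j+3},t_{j+J})$, and with $(Z_{j+J},z_{j+J})$ afterward. At the two changes, use

$$G(Z_i,z_i)\le(1+i-i')\,G(Z_{i'},z_{i'}),\qquad i>i'.$$

If $\hat z_t$ is the point in use at time $t$, Jensen's inequality gives

$$\log(CJ\vartheta/\psi)\ge2\sum_{t=t_j}^{k-1}\mathbb E\log\frac{|y-s_t|}{\hat z_t-s_t}.\tag{10}$$

Define

$$\Theta_j=\sum_{t_j\le t<t_{j+3}}\frac{\eta}{z_j-s_t}\le2N.$$

In the first period, each summand in (10) is at least $-CL\eta/(z_j-s_t)$. This is immediate if $z_j-s_t\ge6\eta$, and otherwise follows from the density bound. All later summands are nonnegative. If $t_i\le t<t_{i+3}$ with $j+J\le i\le j+2J$, the summand is at least

$$\log\Big(1+\frac{(J-3)\eta}{z_i-s_t+J\eta}\Big)\ge\frac{c\eta}{z_i-s_t},$$

because $z_i-s_t\ge0.8\eta$. Each $t$ belongs to at most three such intervals, and the left side of (10) is less than $-1$. Therefore,

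$$CL\,\Theta_j\ge1+c\sum_{i=j+J}^{j+2J}\Theta_i,\qquad j\le L^3/4.$$

For large $C'$, this gives both $\Theta_j\ge1/(CL)$ and $\Theta_j\ge2\min_{j+J\le i\le j+2J}\Theta_i$. Iterating $\lceil3L\rceil$ times yields $\Theta_1\ge2^{3L}/(CL)>2N$, a contradiction. ∎

**Lemma 3.3.** Every root satisfies $s_k\ge s_*:=(N\epsilon)^{-2}L^{-30}$.

**Proof.** If $\epsilon\ge N^{-2/3}L^{-5}$, apply Lemma 3.2 with $\eta=L^5\epsilon$ and use $a_k\ge0.8\vartheta$.

Otherwise, put $D=(N\epsilon)^{-2}L^{-10}$. Then $L^5\epsilon\le D\le L^{-10}$ and $D\ge N^{-2/3}$, so Lemma 3.2 applies with $\eta=D$. Let $b_k^2$ be the variance of $\nu_k/|\nu_k|$. Since $b_k^2\le10a_k$, it suffices to show that $b_k^2>D$ for all $k$. Suppose that this first fails at time $k_1$.

Let $u_k=(-1)^kg_k/|g_k|$. Two Lanczos steps give orthonormal vectors $u_k,v_k,w_k$ with

$$Au_k=a_ku_k+b_kv_k,\qquad Av_k=b_ku_k+a_k'v_k+e_kw_k,\qquad e_k\ge0.$$

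If $\tan\tau_k=(a_k-s_k)/b_k$, then $u_{k+1}=v_k\cos\tau_k+u_k\sin\tau_k$, and

$$b_{k+1}v_{k+1}=\big[b_k\cos2\tau_k+\tfrac12(a_k-a_k')\sin2\tau_k\big](u_k\cos\tau_k-v_k\sin\tau_k)+e_k\cos\tau_k\,w_k.\tag{11}$$

For $k<k_1$, we have $|\tau_k|\le6\epsilon/b_k$, so $b_{k+1}^2\ge b_k^2+e_k^2/2-C\epsilon$. Since $b_0\ge c$, it follows that $k_1\ge c/\epsilon$.

Fix a small constant ξ, and consider the last $q=\lfloor\xi D/\epsilon\rfloor\ge L^4$ times before $k_1$. In this window, (11) gives

$$D\le b_k^2\le2D,\qquad\sum e_k^2\le C\xi D,\qquad|u_{k+2}-u_k|\le C(e_k+\epsilon)/\sqrt D.\tag{12}$$

Also, $\langle v_k,u_{k+2}\rangle=O(\epsilon/\sqrt D)$. Thus, $a_{k+2}-a_k=O(\epsilon+e_k^2/D)$, and $a_k$ varies by $O(\xi)$ on each parity class.

On one class, $a_k=O(\xi)$. Otherwise, every ratio $|g_{k+1}|/|g_k|\le C\sqrt D/s_k$ would be below $1/2$, contradicting the bounds on $|\nu_k|$. On the other class, $a_k\ge0.7$. Otherwise, the fraction of mass above 0.8, which is at least $\kappa^{-C}$ by Lemma 3.2, would double at every step. Call the times in this second class *high*.

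At a high time, $a_k'\le0.1$. The polynomial $(y-a_k)(y-a_k')-b_k^2$ has one zero at $a_k+O(D)$ and the other below 0.1. Evaluated at $A$, it maps $u_k$ to $b_ke_kw_k$. Let $\tilde u_k$ be the spectral part of $u_k$ above $1/2$, and let $\rho_k$ be its Rayleigh quotient. Then

$$|\tilde u_k|^2=1-O(D),\qquad|(A-\rho_k)\tilde u_k|\le C\sqrt D\,e_k,\qquad\rho_k=a_k+O(D).$$

The symmetry of $A$ gives

$$(\rho_{k+2}-\rho_k)\langle\tilde u_k,\tilde u_{k+2}\rangle=\big\langle(A-\rho_k)\tilde u_k+(A-\rho_{k+2})\tilde u_{k+2},\ \tilde u_{k+2}-\tilde u_k\big\rangle.$$

By (12), the total variation of $\rho_k$ is $O(D)$. All high roots therefore equal $\rho+O(D)$ for a single number ρ.

For large $C'$, every two steps now at least double the fraction of mass above $\rho+C'D$. At the middle of the window, this fraction is thus at most $e^{-cq}$. Apply Lemma 3.2 at that time. Since also $\rho\le R+O(D)$, we find that $|\rho-R|\le H+O(D)$, and that $|\phi_k|\ge\kappa^{-C}$ somewhere within $H$ of $R$. At least $q/5$ high roots have already been used. Lemma 3.1(i) gives

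$$q\le C(L+NL^{9/2}D^{3/2})=C(L+L^{-1/2}D/\epsilon),$$

which contradicts the definition of $q$. ∎

**Theorem 3.1.** For $\kappa\ge3$ and $0\le\epsilon<1$, one has $\mathcal N(\epsilon,\kappa)\ge cS/L^{22}$.

**Proof.** Suppose that a run on the example first halves $E$ at time $k\le N$. The second term of (5) bounds $p_k$ in $L^2[m,1/2]$. Nikolskii's inequality then gives $|p_k|\le\kappa^C$ on $[0,1/2]$. By Lemma 3.3 and Chebyshev's bound on growth outside an interval,

$$\tfrac12s_*\sum_{i<k}\lambda_i\le\log p_k(-s_*)\le C(L+N\sqrt{s_*}).$$

Hence, $m\sum\lambda_i\le CN^2\epsilon L^{21}/\kappa\le C/L$, and $p_k(m)=1-o(1)$. But $E_k\ge p_k(m)^2/m$ and $E_0=1/m+O(L)$, a contradiction.

This proves the theorem for $4L^{22}/\kappa\le\epsilon\le L^{-10}$. For smaller ε, use the monotonicity of $\mathcal N$ in ε. For larger ε, use $\mathcal N\ge c\sqrt\kappa$. ∎

**Steering the Zigzag.** We now construct runs that nearly attain this bound. The gradient is kept in two spectral clusters, and the tolerance is used to change the ratio of their masses. A small ratio produces long steps.

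Fix $0<\gamma\le1/10$, and suppose that $\kappa^{\gamma-1}\le\epsilon\le\kappa^{-\gamma}$. Constants may now depend on γ. A small constant θ will be used; the constants in $O(\theta)$ and in Lemmas 3.5–3.6 do not depend on it.

Normalize $|\nu_0|=1$. If any run considered below halves $E$, including a trial run, we adopt it and stop. By (4), we may thus assume that $1/(2\kappa)\le|\nu_k|\le\kappa$.

A quantity is *negligible* if it is $O(e^{-cL^2})$. All runs have at most $\kappa^C$ steps, and all margins are at least $\kappa^{-C}$. We therefore omit negligible errors from inequalities.

Let $r_-$ and $r$ be the means of the current measure on $[0,1/2]$ and $(1/2,\infty)$. The *level* $\ell$ is the lower mass divided by the upper mass. The *share* of a subset of $(1/2,\infty)$ is its fraction of the upper mass. The measure has *frame* $(D,\rho)$ if $r_-\le\theta D$, $r\ge\rho-\theta D$, and the mass outside

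$$[0,D/4]\cup[\rho-D/4,\rho+\theta D]$$

is negligible. We shall always have $1/\kappa\le D\le\theta$ and $|\rho-1|\le\theta$. The frame has *reserve* Λ if the outside mass is at most $\exp(-L^2-3L\Lambda)$. One step multiplies any mass by at most $e^{3L}$, so the outside mass then stays negligible for Λ steps.

**Lemma 3.4.** Let $\Lambda\ge1/\epsilon$. After a suitable ε-run of $O(\Lambda L^2)$ steps and a rescaling of $A$, the measure has frame $(\theta,1)$ with reserve Λ, with $r\ge1-\theta^2/3$ and $1/2\le\ell\le2$.

The proof is in the Appendix. After rescaling, $m\ge1/(2\kappa)$. By (4), it then suffices to produce a run whose *total length* $T=\sum\lambda_k$ is at least $4\kappa$.

**Lemma 3.5.** Let the measure have frame $(D,\rho)$. Let $\ell_i^*\in[D,2]$ be targets, with consecutive targets differing by at most $\epsilon/200$ and by at most a factor of 2. Suppose that $|\ell_0-\ell_0^*|\le D/10$. As long as the outside mass is negligible, there are *cycles* of two steps satisfying (2), with levels $\ell_i$ between cycles, for which the following hold.

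(i) $r$ does not decrease, and $r_-$ does not increase.

(ii) With $\Delta=r-r_-$, whose total increase is at most $3\theta D$,

$$|\ell_{i+1}-\ell_{i+1}^*|\le(|\ell_i-\ell_i^*|-\epsilon/200)_++C(\Delta_{i+1}-\Delta_i).$$

(iii) At levels $O(\theta)$, the first root of a cycle lies $(1+O(\theta))\sqrt{\ell_i\ell_{i+1}}$ below $r$. The second equals $(1+O(\theta))\ell_{i+1}$.

(iv) Over any sequence of these steps, the share of a point $y$ is multiplied by $\prod[(y-s)/(r-s)]^2$ times a number in $[1/2,1]$.

**Proof.** Consider a cluster of variance $v$ whose mean is at distance $d$ from the root $s$, and which lies within $d/2$ of its mean. Multiplication by $(y-s)^2$ multiplies its mass by $d^2+v$. Its mean moves away from $s$ by at least

$$(2dv-dv/2)/(d^2+v)\ge v/d.\tag{13}$$

Let $\ell^\circ$ be the point nearest to $\ell_{i+1}^*$ within $\epsilon/100$ of $\ell_i$. The mean $a$ divides $[r_-,r]$ in the ratio $1:\ell_i$. Choose the first root to divide it in the ratio $1:\sqrt{\ell_i\ell^\circ}$. Then $|s-a|\le\epsilon/50$ and $s\ge1/4$, so (2) holds. Let the second step be exact.

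The new level is $\ell^\circ$ times four factors of the form $(1+v/d^2)^{\pm1}$, each with $d\ge c\ell^\circ$. By (13), it differs from $\ell^\circ$ by at most $C(\Delta_{i+1}-\Delta_i)$. This proves (i) and (ii). The level error stays below $D/5$, so the hypothesis on the clusters persists. Statement (iii) follows from the choice of roots, and (iv) follows from $\sum v/d^2=O(\theta)$. ∎

Running such cycles with a constant target will be called *holding*. Long steps amplify the mass between the clusters. The next lemma gives a schedule that offsets this. For $p=1/2$, its spacing would be that of Chebyshev zeros near an endpoint (Ref. 6). The larger exponent makes it tolerate relative errors in the roots.

**Lemma 3.6.** Let $p=1/2+\gamma$. There are $\delta>0$ and an integer $B$ with the following property. For an integer $q\le\kappa^C$, put

$$D_i=D\min\{1,(i/q)^{1/p}\},\qquad F(t)=\log(|1-t|+\delta t).\tag{14}$$

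If $0<\sigma\le D/2$, $1\le k\le q$, and $t=\sigma/D_k$, then

$$\sum_{i=k}^{Bq}F(\sigma/D_i)\le-c\big[k\min\{t,t^p\}+q\sigma/D\big]+O(L).$$

Each term with $i>q$ is at most $-\sigma/(2D)$.

**Proof.** The last statement is immediate. We use the classical integral

$$\int_0^\infty\log|1-u|\,u^{-p-1}du=(\pi/p)\cot\pi p<0.$$

For small δ, the integral remains negative with $F$ in place of the logarithm. Since $F$ changes sign once, from negative to positive,

$$\int_0^tF(u)u^{-p-1}du\le-c\min\{t^{1-p},1\}.$$

The variation of $F$ on the relevant range is $O(L)$. Hence, the sum over $k\le i\le q$ equals

$$pkt^p\int_{\sigma/D}^tF(u)u^{-p-1}du+O(L).$$

Extending the integral to zero changes this expression by $O(q\sigma/D)$. For large $B$, the terms with $i>q$ absorb the change. ∎

At levels below ε, a root may be placed on either side of the upper cluster. This permits much longer steps.

**Lemma 3.7.** Let $D\le\epsilon/100$ and $L^3\le q\le\kappa^2$, and let $D_*=D_{\lceil L^2\rceil}$ be given by (14). Suppose that the measure has frame $(D,\rho)$ with reserve $5Bq$, and that $|\ell-D|\le D/10$. Then some ε-run of at most $5Bq$ steps has $T\ge1/(2D_*)$. It decreases $r$ by at most $\sqrt{DD_*}$, and it ends with $r_-\le\theta D$ and $|\ell-D|\le D/10$.

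The proof is in the Appendix.

**Combining the Scales.** Put $d=1/(\kappa\epsilon)$ if $\epsilon\le\kappa^{-1/2}$, and $d=\epsilon/100$ otherwise. Define

$$h=\lceil1/\gamma\rceil,\qquad K=\lceil(\theta/d)^{1/h}\rceil,\qquad D^{(j)}=\theta K^{-j},$$

$$N_h=\kappa^{10\gamma}Sd^{3/2},\qquad N_j=L^5K^{1+p}N_{j+1}.$$

Then $\kappa^c\le K\le\kappa^\gamma$ and $D^{(h)}=(1-o(1))d$. In both cases, $Sd^{3/2}\ge c\max\{1,d/\epsilon\}$. Hence, for $j<h$,

$$N_{j+1}\ge\kappa^\gamma(KL^2+D^{(j)}/\epsilon).\tag{15}$$

The following lemma says that, at each scale, one can gain either total length or an advance of the upper cluster.

**Lemma 3.8.** Let $D=D^{(j)}$. Suppose that the measure has frame $(D,\rho)$ with reserve $N_j$, that $r\ge\rho-\theta D/2$, and that $|\ell-D|\le D/10$. Then some ε-run of at most $N_j$ steps ends with $r_-\le\theta D$ and $|\ell-D|\le D/10$, and its final upper mean $r'$ satisfies

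$$r'-r\ge-D/K^2,\qquad T+(8K\kappa/\theta)(r'-r)\ge\kappa D.\tag{16}$$

**Proof.** We use downward induction on $j$.

Let $j=h$. If $\epsilon\le\kappa^{-1/2}$, hold at $D$ for $\lfloor N_h/2\rfloor$ cycles. Since $N_h=\kappa^{1+10\gamma}d^2$, this gives $T\ge\kappa D$. Otherwise, apply Lemma 3.7 with $q=\lceil\kappa^{9\gamma}\epsilon\sqrt\kappa\rceil$. Since $1/p\ge2-4\gamma$, we have $D/D_*\ge\kappa^{1+10\gamma}\epsilon^2$, which implies (16).

Let $j<h$, and put

$$D'=D/K,\qquad q=\lceil L^2K^pN_{j+1}\rceil,\qquad W=\lceil L^2Kq\rceil.$$

Perform at most $K$ rounds. At the start of each round, set $\rho'=r$ and examine the trial run that holds at $D$ for $W$ cycles.

If the trial increases $r$ by at least $\theta D'/4$, adopt it and finish. This advance alone supplies the second inequality in (16), and earlier rounds contribute nonnegatively to it.

Otherwise, by Lemma 3.5(iv), the trial multiplies the share of $[\rho'+\theta D',\infty)$ by at least $\frac12e^{cW/K}$. The present mass of this set is therefore at most $e^{-cL^2q}$. Discard the trial, and carry out the following four phases. They take $O(q)$ steps, so a bound of this form persists.

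(a) *Hold at $D$ for $2q$ cycles.* Each cycle reduces the mass of $[\theta D'/2,D/4]$, and the share of $[\rho-D/4,\rho'-D'/4]$, by a factor $1-c/K$. By (15), the measure has frame $(D',\rho')$ after $q$ cycles. After the next $q$ cycles, Lemma 3.5(ii) gives $|\ell-D|=O(\theta D')$.

(b) *Track the targets (14), from $i=Bq$ down to $k=\lceil qK^{-p}\rceil$, in the frame $(D',\rho')$.* While this frame persists, the distance from the first root to $r$ and the second root both equal $(1+O(\theta))D_i$. Choose θ small relative to δ. For $\sigma\ge D'/4$, consider the points σ and $\rho'-\sigma$ of the old frame. A cycle multiplies the mass of the former, and the share of the latter, by at most $e^{2F(\sigma/D_i)}$.

By Lemma 3.6 and induction on the cycles, these masses stay negligible and end below $e^{-ck+O(L)}$. Since $k\ge L^2N_{j+1}$, the new frame now has reserve $2N_{j+1}$. Also, $r\ge\rho'$ and $|\ell-D'|\le D'/10$.

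(c) *Apply the lemma for $j+1$.*

(d) *Track increasing targets back to $D$.* This takes $O(L+D/\epsilon)\le N_{j+1}$ steps, which the remaining reserve covers.

Each such round satisfies (16) with $D'$ in place of $D$, so $K$ rounds give (16). The number of steps, including a possible final trial, is $O(Kq+W)\le N_j/2$. The original frame thus keeps reserve $N_j/2$ throughout. ∎

**Theorem 3.2.** For every $\gamma>0$, there is a $C_\gamma$ such that $\mathcal N(\epsilon,\kappa)\le C_\gamma\kappa^\gamma S$ for all $\kappa\ge3$ and $0\le\epsilon<1$.

**Proof.** It suffices to obtain $\kappa^{O(\gamma)}S$ for $\gamma\le1/10$, with an absolute constant in the exponent. If $\epsilon<\kappa^{\gamma-1}$, exact steps suffice. If $\epsilon>\kappa^{-\gamma}$, decrease ε to $\kappa^{-\gamma}$.

We have $N_0\ge S\ge1/\epsilon$. Apply Lemma 3.4 with $\Lambda=18KN_0$, and steer the level to θ in $O(1/\epsilon)$ steps. Then apply Lemma 3.8 with $j=0$ a total of $17K$ times. Its hypotheses persist, since $r$ loses at most $17\theta/K$ altogether.

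The frame limits the net increase of $r$ to $2\theta^2$. Summing (16) gives

$$T\ge17K\kappa\theta-16K\kappa\theta\ge4\kappa,$$

so $E$ has been halved. The number of steps is

$$O(L^2KN_0)=O\big(L^{5h+2}K\,d^{-3/2-\gamma}\kappa^{10\gamma}Sd^{3/2}\big)=\kappa^{O(\gamma)}S.\qquad∎$$

## 4. Conclusions

On quadratics, the best use of a tolerance $\epsilon\ge1/\kappa$ improves the worst-case halving time of exact line search by the factor $\sqrt{\kappa\epsilon}$, up to $\kappa^{o(1)}$. The lower bound uses one example for all stepsize sequences. It therefore covers adaptive and randomized rules, and any line search that enforces (2), including the strong Wolfe search with curvature constant ε. It limits the initial progress of the method and is not a bound on the asymptotic rate.

The upper bound can be repeated to reach any accuracy. Its construction uses spectral information and trial runs, and it is not proposed as a practical algorithm. The exact subpolynomial factor in (3) remains open.

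## 5. Appendix: Proofs of Lemmas 3.1, 3.4, and 3.7

**Proof of Lemma 3.1.** The comparison function is of a kind standard in weighted potential theory (Ref. 15). By (6), fix $L'=O(L)$ with $\log|\phi_k|\le L'$ on $[0,\infty)$. The map $\zeta=\sqrt{1-R'/z}$ sends the exterior of $[0,R']$ onto the right half-plane. Put

$$\Gamma(\zeta)=(N+k)\log\frac{1+\zeta}{1-\zeta}-\frac{NR'\zeta}{1-\zeta^2},\qquad U(\zeta)=L'-\log|\phi_k(z)|+\operatorname{Re}\Gamma(\zeta).$$

All zeros of $\phi_k$ lie in $[0,R']$, and the singularities at $\zeta=1$ cancel. Thus, $U$ is harmonic. It is nonnegative, because $\operatorname{Re}\Gamma$ vanishes on the boundary.

The measure in the Poisson representation of $U$ is even. By convexity, the average of $|\zeta\pm it|^{-2}$ is at least $(|\zeta|^2+t^2)^{-1}$. Hence, for $|\zeta|\le1/2$,

$$U(\zeta)/\operatorname{Re}\zeta\ge U(|\zeta|)/|\zeta|\ge\Gamma(|\zeta|)/|\zeta|.$$

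The last inequality uses the bound on $\phi_k$ to the right of $R'$. Since Γ is odd, with real Taylor coefficients $O(N)$,

$$\operatorname{Re}\Gamma(\zeta)/\operatorname{Re}\zeta=\Gamma'(0)+O(N|\zeta|^2).$$

It follows that

$$\log|\phi_k(z)|\le L'+CNH^{3/2},\qquad|z-R'|\le20H.$$

Jensen's formula now gives (i).

For (ii), apply the two-constants theorem on each half of this disc. For $z$ within $H$ of $I$, it gives $\log|\phi_k(z)|\le L'+CN\sqrt H\,|\operatorname{Im}z|$. Thus, $|\phi_k|\le\kappa^C$ on $|z-s|\le w$.

On $[s-w/2,s+w/2]$, a Taylor polynomial of degree $O(L)$ approximates $\phi_k$ within $\kappa^{-20}$. By Nikolskii's inequality, at most half of the integral of $\phi_k^2$ over this interval comes from $|y-s|\le cw/L^2$, up to an error $\kappa^{-20}$. This proves (ii). ∎

**Proof of Lemma 3.4.** Take $\lambda_k=\omega/a_k$, with $\omega=1+\epsilon$, and put $\beta_k=|g_{k+1}|/|g_k|$. Then $\langle g_k,g_{k+1}\rangle=-\epsilon|g_k|^2$. Computing $-\langle g_k,Ag_{k+1}\rangle/|g_k|^2$ in two ways gives

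$$s_k(\epsilon+\beta_k^2)=s_{k+1}\big(\epsilon+\langle g_k,g_{k+2}\rangle/|g_k|^2\big)\le s_{k+1}(\epsilon+\beta_k\beta_{k+1}).$$

By the Cauchy–Schwarz inequality, $V_k=s_k^2(\epsilon+\beta_k^2)$ is nondecreasing. This extends Akaike's monotonicity of the variance; compare Refs. 3 and 11. The same inequality in the $A$-inner product gives

$$s_{k+1}/s_k\ge[(\epsilon+\beta_k^2)/(\omega\beta_k)]^2.$$

Therefore,

$$\mu_k:=\log\frac{s_{k+1}}{s_k}-\Big(\frac4\omega-2\Big)\log\beta_k\ge2\log\frac{\epsilon+\beta_k^2}{\omega\beta_k^{2/\omega}}\ge c\epsilon\min\{1,\log^2\beta_k\}.$$

For the last inequality, view the preceding expression as a convex function of $\log\beta_k$. It vanishes to second order at zero, and its second derivative is at least $c\epsilon$ on $[-1,1]$.

Let $v_k=\log(V_{k+1}/V_k)$. The sums of $\mu_k$ and $v_k$ telescope and are $O(L)$. Fix a constant ξ much smaller than $\theta^2$, and let $W=\lceil CL\Lambda\rceil$. Among the first $O(WL)$ steps, there is a window of length $3W$ in which $\sum(\mu_k+v_k)\le\xi^3$.

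Only $O(\xi/\epsilon)$ steps of this window have $|\log\beta_k|>\xi$. While $1/2\le\beta_k\le2$, the definitions give

$$\log\beta_{k+1}=-\log\beta_k+O(\epsilon+\mu_k+v_k).$$

Hence, $\beta_k=1+O(\xi)$ throughout the last $2W$ steps. Since $V_k$ is nearly constant there, we can rescale so that $s_k=1/2+O(\xi)$.

Each of these steps shrinks the components in $[\theta^2/4,1-\theta^2/4]$ by a fixed factor, and enlarges those above $1+\theta^2/4$ by a fixed factor. The total mass never exceeds κ. At the middle of the $2W$ steps, both sets therefore have mass at most $\kappa e^{-cW}$. Stop there. Since the mean is close to $1/2$, the level lies in $[1/2,2]$. ∎

**Proof of Lemma 3.7.** First hold at $D$ for $\lceil L^2\rceil$ cycles. The level becomes $(1+O(\theta))D$, and the mass outside $[0,\theta D]\cup[\rho-2\theta D,\rho+\theta D]$ becomes negligible.

The share above $r-\kappa^{-9}$ is at least $\kappa^{-9}/2$. We can thus choose $r^*\ge r-\kappa^{-9}$, with $|r^*-\rho|\le2\theta D$, whose $\kappa^{-9}$-neighborhood has mass at least $\kappa^{-C}$.

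Put $w_i=\sqrt{DD_i}$. For $i=Bq$ down to $\lceil L^2\rceil$, we perform a block of four steps. Before block $i$, we maintain that $\ell=(1+O(\theta))D$ and that the mass outside

$$[0,\theta D_i]\cup[r^*-5\theta w_i,r^*+5\theta w_i]\tag{17}$$

is negligible. The steps are as follows.

1. On a prescribed side of $r^*$, choose a root that makes the upper mass $D_i$ times the lower mass. By continuity, there is one at distance $(1+O(\theta))w_i$.
2. Take an exact step. Its root and the resulting level are $(1+O(\theta))D_i$.
3. On a prescribed side of $r^*$, choose a root that makes the upper mass $D$ times the lower mass. Its distance is again $(1+O(\theta))w_i$.
4. Take an exact step. Its root and the resulting level are $(1+O(\theta))D$.

In Steps 1 and 3, $|s-a|\le3D$, so (2) holds. The errors do not accumulate, since these steps reset the mass ratio.

To prescribe the sides, let $P=\prod(1-y/s)$ over the blocks performed so far, and let $Y=P'(r^*)/P(r^*)$. If $|Y|\le3/w_i$, use opposite sides; this changes $Y$ by $O(\theta/w_i)$. Otherwise, use twice the side that reduces $|Y|$. Such an *exceptional* block reduces it by $(2+O(\theta))/w_i$. Thus, $|Y|\le4/w_i$ always, and exceptional blocks are at least $c/\theta$ apart.

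It remains to verify (17). For $|x|\le D/2$, put $u_i=|x|/w_i$ and $\sigma=x^2/D$, so that $u_i^2=\sigma/D_i$. Write

$$\log\Big|\frac{P(r^*+x)}{P(r^*)}\Big|=Yx+\sum_s\Big[\log\Big|1+\frac x{r^*-s}\Big|-\frac x{r^*-s}\Big].\tag{18}$$

The exact steps contribute nonpositive terms. The other two steps of a nonexceptional block contribute at most

$$F(u_i^2)+C\theta\min\{u_i,u_i^2\}.$$

This follows from Taylor's formula for $u_i\le1/2$, and by multiplying the two factors for $u_i>1/2$. For an exceptional block, the same bound holds with $C$ in place of $C\theta$.

The numbers $u_i$ do not decrease in time, and the exceptional blocks are widely spaced. After block $k$, the error terms and $Yx$ therefore total at most

$$C\theta\sum_{i\ge k}\min\{u_i,u_i^2\}+Cu_k.$$

For $k>q$, it follows that (18) is at most $C$. For $k\le q$, the condition $1/2<p<1$ gives

$$\sum_{i\ge k}\min\{u_i,u_i^2\}\le C\big[k\min\{u_k^2,u_k^{2p}\}+q\sigma/D\big].$$

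For small θ, Lemma 3.6 then shows that (18) is at most $-cL^2$ whenever $u_k\ge\theta$.

There are $O(\kappa^2)$ roots, all at distance at least $\kappa^{-3}/2$ from $r^*$. Hence, $P$ is nearly constant on the $\kappa^{-9}$-neighborhood of $r^*$. The mass of that neighborhood gives $|P(r^*)|\le\kappa^C$. This proves the upper part of (17) for the next block.

On $[0,D/4]$, Step 2 multiplies components by at most $e^{F(y/D_i)}$ in absolute value, and the other steps do not enlarge them. Lemma 3.6 proves the lower part of (17). The reserve covers all remaining points.

The last block contains a stepsize of at least $1/(2D_*)$. It leaves $r_-\le\theta D$ and $r\ge r^*-O(\theta)\sqrt{DD_*}$, which completes the proof. ∎
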